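# Robust Low-Rank Subspace Segmentation: The Price of Semidefinite Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni, Sun, Yuan, Yan and Cheong proved that a positive semidefinite constraint does not change noiseless Low-Rank Representation (LRR). Once a noise term is added, the constraint can raise the optimal value. We determine by how much. For data of rank $r$, the worst ratio between the optimal values of robust LRR-PSD and robust LRR is exactly $1/\sin\frac{\pi}{4r+2}$, under both the $\ell_{2,1}$ and the $\ell_1$ noise model. As a function of the number $n$ of samples, the two models differ sharply: the worst ratio is $\Theta(\log n/\log\log n)$ for $\ell_{2,1}$ and $\Theta(n^{1/3})$ for $\ell_1$. The upper bounds in $n$ come from an explicit rounding that turns any representation into a symmetric one with spectrum in $[0,1]$. The matching lower bounds hold against all symmetric matrices, so no other symmetrization has a better worst-case order.

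## I. Introduction

This paper concerns the cost of requiring a learned affinity matrix to be a valid kernel. Let the columns of a nonzero $X\in\mathbb R^{d\times n}$ be the samples, and let $\lambda>0$. Robust LRR [2] minimizes
$$f(Z)=\|Z\|_*+\lambda\|X-XZ\|_\ell$$
over all $Z\in\mathbb R^{n\times n}$. Robust LRR-PSD [1] minimizes the same function over $Z\succeq0$. Two noise norms are considered in [1]. The norm $\|\cdot\|_{2,1}$ sums the Euclidean norms of the columns and models corrupted samples. The norm $\|\cdot\|_1$ sums the absolute values of the entries and models corrupted entries.

**Problem 1 (Price of Semidefiniteness).** Let $p\le p_{\rm sym}\le p_{\rm psd}$ be the minima of $f$ over all matrices, over symmetric matrices and over positive semidefinite matrices. How large can
$$\Gamma=p_{\rm psd}/p\qquad\text{and}\qquad\Gamma_{\rm sym}=p_{\rm sym}/p$$
be?

The difficulty is that the noise term treats the rows and columns of $Z$ differently. Replacing $Z$ by $(Z+Z^\top)/2$ does not increase the nuclear norm, but $X-XZ^\top$ can be large even when $X-XZ=0$.

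### A. Prior Work on Symmetric and Semidefinite Affinities

Under the exact constraint $X=XZ$, LRR and LRR-PSD have the same unique minimizer, the projector $X^\dagger X$ onto the row space of $X$ [1], [3]. Ni et al. [1] warn that their robust versions need not be equivalent, although the two behave similarly in their experiments.

Later comparisons concern settings in which a semidefinite solution comes for free. The closed forms of Yu and Schuurmans [4] give $\Gamma=1$ for unitarily invariant noise norms, a class that contains neither norm above. Zhang et al. [5] treat general noise terms with the denoised data as dictionary, where the optimal representation is again a projector. Chen et al. [6] introduce the program with value $p_{\rm sym}$ and give an algorithm for it. Liu, Xu and Yan [7] prove recovery guarantees for the unconstrained program. We know of no earlier bound on $\Gamma$ or $\Gamma_{\rm sym}$ for $\ell_{2,1}$ or $\ell_1$ noise.

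Several of our tools come from other fields. Triangularizing a matrix with semidefinite real part, in order to obtain a sharp trigonometric norm bound, is the method of Davies and Simon [8]. Our appendix uses a discrete phase argument in the tradition of the theory of Volterra operators [9]. The $\ell_1$ lower bound uses the mutually unbiased bases of Wocjan and Beth [10].

### B. Our Investigation and Contributions

We answer Problem 1 in terms of the rank, the sample size and the condition number. The table gives the supremum of $\Gamma$ over each class of data.

| Data | $\ell_{2,1}$ noise | $\ell_1$ noise |
|---|---|---|
| rank $r$ | $1/\sin\frac{\pi}{4r+2}$ | $1/\sin\frac{\pi}{4r+2}$ |
| at most $n$ samples | $\Theta(\log n/\log\log n)$ | $\Theta(n^{1/3})$ |
| condition number at most $\kappa$, where $\kappa\ge16$ | $\Theta(\log\kappa/\log\log\kappa)$ | $\infty$ |

There are two main conclusions: 1) for sample-specific noise, the equality of optimal values in [1] survives up to a sublogarithmic factor, with no assumption on the data or on $\lambda$; and 2) for entrywise noise it fails by a polynomial factor, even with a single corrupted entry per sample.

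## II. The Price of Semidefinite Guarantees

After fixing notation, we treat data of given rank. We then state the results that separate the two noise models and develop the rounding behind them. This section proves the upper bounds. The lower bounds are proved in Section IV.

### A. Notation and Preliminaries

*1) Summary of Notation.* We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The standard basis vectors are $e_j$, and $\operatorname{sym}M=(M+M^\top)/2$. The rank of $X$ is $r$, and its condition number is $\kappa=\sigma_1(X)/\sigma_r(X)$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

A noise norm is *columnwise* if $\|E\|_\ell=\sum_j\phi(Ee_j)$ for some norm $\phi$ on $\mathbb R^d$. All noise norms below are of this kind. Replacing $X$ by $\lambda X$, we assume $\lambda=1$. For a representation $Z$ we write
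$$E=X-XZ,\qquad m=\|Z\|_*,\qquad\nu=\|E\|_\ell .$$
Note that $p_{\rm psd}\le f(X^\dagger X)=r$.

*2) Dual Certificates.* Call $Y\in\mathbb R^{d\times n}$ *admissible* if each of its columns lies in the unit ball of the norm dual to $\phi$.

**Lemma 2.** *Write $M=X^\top Y$.*

*(i) The value $p_{\rm psd}$ is the maximum of $\operatorname{tr}M$ over admissible $Y$ with $\operatorname{sym}M\preceq I$.*

*(ii) If $Y$ is admissible and $\|\operatorname{sym}M\|_2\le1$, then $p_{\rm sym}\ge\operatorname{tr}M$.*

*Proof.* For symmetric $S$,
$$f(S)=\max_{Y\text{ admissible}}\big\{\operatorname{tr}M+\|S\|_*-\langle\operatorname{sym}M,S\rangle\big\},$$
which gives (ii). For $S\succeq0$ we have $\|S\|_*=\operatorname{tr}S$, so the expression in braces is affine in each variable. The admissible set is compact and convex, so the minimax theorem lets us exchange the infimum over $S\succeq0$ with the maximum over $Y$. That infimum is $\operatorname{tr}M$ if $\operatorname{sym}M\preceq I$, and $-\infty$ otherwise. ∎

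### B. Data of Given Rank – An Exact Constant

Put
$$c_r=\frac1{\sin\frac{\pi}{4r+2}} .$$
Thus $c_1=2$, $c_2=1+\sqrt5$, $c_r>r$ and $c_r\sim4r/\pi$.

**Theorem 3.** *For every columnwise noise norm and every $Z$,*
$$p_{\rm psd}\le c_r\|Z\|_*+\|X-XZ\|_\ell .$$
*In particular $\Gamma\le c_r$. For each of $\|\cdot\|_{2,1}$ and $\|\cdot\|_1$, the supremum of $\Gamma$ over data of rank $r$ equals $c_r$.*

The proof compares an optimal dual certificate with a triangular matrix. It needs the following inequality, which is proved in the appendix.

**Lemma 4.** *Let $A\in\mathbb R^{n\times n}$ be upper triangular, with all rows after the $r$-th equal to zero. If $\operatorname{sym}A\preceq I$ and $\operatorname{tr}A\ge0$, then*
$$\|A\|_2+\operatorname{tr}A\le c_r .$$

*Proof (of the upper bound in Theorem 3).* Write $q=p_{\rm psd}$. If $m\ge1$, then $q\le r\le c_rm$. So assume $m<1$. Take an optimal $Y$ in Lemma 2(i), and put $M=X^\top Y$ and $N=M(I-Z)^\top$.

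The matrix $N$ has the same eigenvalues as $(I-Z)^\top M=E^\top Y$, and $|(E^\top Y)_{ij}|\le\phi(Ee_i)$. Hence both the trace and the spectral radius of $N$ are at most $\nu$. Since $M=N+MZ^\top$,
$$q=\operatorname{tr}M\le\nu+m\|M\|_2. \tag{1}$$

The row space of $X$ contains the ranges of $M$ and $N$. Pass to an orthonormal basis whose first $r$ vectors span this space and put the restriction of $N$ in real Schur form [11]. After a rotation within each $2\times2$ diagonal block, and a swap if needed, that block has the form $\left(\begin{smallmatrix}a&b\\c&a\end{smallmatrix}\right)$ with $bc<0$ and $|c|\le|b|$. Its eigenvalues are $a\pm\mathrm i\sqrt{|bc|}$, so $|c|\le\nu$.

For a matrix $B$ with strictly lower triangular part $B_-$, put $\mathcal K(B)=B_--B_-^\top$. We have just shown that $\|\mathcal K(N)\|_2\le\nu$. The nonzero singular values of a real skew-symmetric matrix come in pairs, so $\|\mathcal K(B)\|_2\le\|B_-\|_F$ for every $B$. Therefore
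$$\|\mathcal K(M)\|_2\le\nu+\|MZ^\top\|_F\le\nu+m\|M\|_2 .$$

The matrix $A=M-\mathcal K(M)$ is upper triangular, and its rows after the $r$-th vanish. It has the same symmetric part and trace as $M$. Lemma 4 gives $\|A\|_2\le c_r-q$, and hence
$$(1-m)\|M\|_2\le c_r-q+\nu .$$
Multiplying (1) by $1-m$ and substituting, we get
$$(1-m)q\le(1-m)\nu+m(c_r-q+\nu),$$
which is $q\le\nu+c_rm$. ∎

### C. Corrupted Samples and Corrupted Entries – Two Different Prices

Data that approach the constant $c_r$ must have very many samples. When the sample size is limited, the answer depends on the noise model.

**Theorem 5.** *Use the norm $\|\cdot\|_{2,1}$. Let $r\ge1$ and $n,\kappa\ge16$, and put $t=\min(n,\kappa)$. Over data with rank at most $r$, at most $n$ samples and condition number at most $\kappa$, the suprema of $\Gamma$ and $\Gamma_{\rm sym}$ are both*
$$\Theta\Big(\min\Big\{r,\ \frac{\log t}{\log\log t}\Big\}\Big).$$

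**Theorem 6.** *For every columnwise noise norm,*
$$\Gamma\le\max\big\{6+6\lceil\log_4n\rceil,\ 1+80r^{1/3}\big\}.$$
*For the norm $\|\cdot\|_1$, the suprema of $\Gamma$ and $\Gamma_{\rm sym}$ over data with at most $n$ samples are both $\Theta(n^{1/3})$. This remains true under the restriction $\kappa<3$.*

**Corollary 7.** *Let $\mathcal C$ be a set of symmetric matrices containing $\{S:0\preceq S\preceq I\}$. Over data with at most $n$ samples, the supremum of $\inf_{\mathcal C}f/p$ is $\Theta(\log n/\log\log n)$ for $\|\cdot\|_{2,1}$ and $\Theta(n^{1/3})$ for $\|\cdot\|_1$.*

*Proof.* The lower bounds are those for $\Gamma_{\rm sym}$. The upper bounds in $n$ are proved below using only matrices with $0\preceq S\preceq I$. ∎

### D. Rounding Robust LRR via Block Elimination

We look for $S$ of the form $I-S=(I-Z)T$, so that the new residual is $ET$. We sort the samples into levels by the size of their residuals and make $T$ block triangular. Then large residuals are never passed to samples whose residuals were small.

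Let $P_1,\dots,P_k$ be orthogonal projectors with sum $I$, some of which may be zero. Write $A_{ab}=P_aAP_b$, and call $A$ block upper triangular if $A_{ab}=0$ for $a>b$.

**Lemma 8.** *For every $Z$, with $m=\|Z\|_*$, there is a block upper triangular $T$ such that $S=I-(I-Z)T$ is symmetric and*
$$0\preceq S\preceq I,\qquad\operatorname{tr}S\le6km .$$
*Moreover, for $a\le b$,*
$$\|T_{ab}\|_2\le2(b-a+1),\qquad\|(T-I)_{ab}\|_F\le4(b-a+1)\sqrt m. \tag{2}$$

*Proof.* Split the singular value decomposition (SVD) as $Z=Z_0+Z_1$, where $Z_1$ carries the singular values above $1/2$. With $m_i=\|Z_i\|_*$ we have $m=m_0+m_1$ and
$$\|Z_0\|_2\le\tfrac12,\qquad\|Z_0\|_F^2\le\tfrac12m_0,\qquad\operatorname{rank}Z_1\le2m_1 .$$

**(Elimination.)** Put $P_{\le b}=P_1+\dots+P_b$, and define $W$ by $WP_b=(I-P_{\le b}Z_0)^{-1}P_b$. Then $\|WP_b\|_2\le2$ and
$$(W-I)P_b=P_{\le b}Z_0WP_b=(I-P_{\le b}Z_0)^{-1}P_{\le b}Z_0P_b. \tag{3}$$
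So $W$ is block upper triangular and $\|W-I\|_F\le2\|Z_0\|_F\le\sqrt{2m_0}$. From $Z_0W=Z_0+Z_0(W-I)$ we obtain
$$\|Z_0W\|_*\le m_0+2\|Z_0\|_F^2\le2m_0,\qquad\|Z_0W\|_F\le2\|Z_0\|_F\le\sqrt{2m_0}.$$
Let $F=\sum_{a>b}(Z_0W)_{ab}$. By (3),
$$L:=(I-Z_0)W=I-F .$$
This matrix is invertible, and each of its blocks has operator norm at most $1$.

**(A block diagonal majorant.)** For a unit vector $u$, let $D(u)$ be the orthogonal projector onto the span of $P_1u,\dots,P_ku$. It is block diagonal, and each of its blocks has trace at most $1$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_a|u^\top P_ax|\Big)^2\le x^\top D(u)x\qquad\text{for all }x. \tag{4}$$
Take an SVD $Z_0W=\sum_i\beta_iu_iv_i^\top$ and an eigendecomposition $F^\top F=\sum_i\gamma_iw_iw_i^\top$. Put
$$Q=\sum_i\beta_i\big(D(u_i)+D(v_i)\big)+\sum_i\gamma_iD(w_i).$$
By (4), $w_iw_i^\top\preceq D(w_i)$ and
$$2|x^\top Fx|\le2\sum_i\beta_i\Big(\sum_a|u_i^\top P_ax|\Big)\Big(\sum_b|v_i^\top P_bx|\Big)\le\sum_i\beta_i\,x^\top\big(D(u_i)+D(v_i)\big)x .$$
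Consequently
$$L^\top L\preceq I+Q,\qquad\operatorname{tr}Q_{aa}\le2\|Z_0W\|_*+\|F\|_F^2\le6m_0 .$$

**(Removing $Z_1$.)** Let $C=(I+Q)^{-1/2}$. Let $\Pi$ be the block diagonal orthogonal projector whose $a$-th block has range $\operatorname{range}(P_a)\cap\ker(Z_1WC)$. The matrix $\Delta=C\Pi C$ is block diagonal and satisfies
$$Z_1W\Delta=0,\qquad0\preceq\Delta\preceq(I+Q)^{-1}.$$
Since $I-\Delta=(I-C^2)+C(I-\Pi)C$,
$$\operatorname{tr}(I-\Delta)_{aa}\le\operatorname{tr}Q_{aa}+\operatorname{rank}Z_1\le6m. \tag{5}$$

**(Conclusion.)** Put $T=W\Delta L^\top$, which is block upper triangular. Then $(I-Z)T=L\Delta L^\top$, and
$$0\preceq L\Delta L^\top\preceq L(L^\top L)^{-1}L^\top=I .$$
The diagonal blocks of $F\Delta$ vanish, so $\operatorname{tr}(L\Delta L^\top)=\operatorname{tr}\Delta+\operatorname{tr}(F\Delta F^\top)\ge\operatorname{tr}\Delta$. With (5), this gives $\operatorname{tr}S\le6km$.

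The first bound in (2) follows from $T_{ab}=\sum_{c=a}^bW_{ac}\Delta_{cc}(L_{bc})^\top$. For the second, write
$$T-I=(W-I)\Delta L^\top-(I-\Delta)-\Delta F^\top .$$
The $(a,b)$ block of the first term has Frobenius norm at most $(b-a+1)\sqrt{2m}$. The second term contributes only when $a=b$, and then at most $\sqrt{6m}$, by (5) and $0\preceq I-\Delta\preceq I$. The third contributes only when $a<b$, and then at most $\sqrt{2m}$. Finally, $\sqrt2+\sqrt6<4$. ∎

**Theorem 9 (Rounding).** *Let $Z$ be arbitrary and let $\theta\ge2$. In each of the following cases there is an $S$ with $0\preceq S\preceq I$ and $\operatorname{tr}S\le6km$ that satisfies the stated bound.*

*(a) With $k=1+\lceil\log n/(2\log\theta)\rceil$: $\ \|X-XS\|_{2,1}\le10\theta^2\|E\|_{2,1}$.*

*(b) With $k=1+\lceil\log_4n\rceil$ and any given columnwise norm: $\ \|X-XS\|_\ell\le(1+80\sqrt m)\|E\|_\ell$.*

*(c) With $k=2+\lfloor\log\kappa/\log\theta\rfloor$: $\ \|(X-XS)e_j\|_2\le8\theta\|Ee_j\|_2$ for every sample $j$.*

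*Proof.* Let $H$ be the upper triangular matrix with entries $H_{ab}=(b-a+1)\theta^{a-b}$ for $a\le b$. Summing over its diagonals gives $\|H\|_2\le\sum_{j\ge0}(j+1)2^{-j}=4$.

For (a) and (b), put $\tau_a=\theta^{2(a-1)}\nu/n$, taking $\theta=2$ in (b). Then $\tau_k\ge\nu$. Assign sample $j$ to the first level $a$ with $\phi(Ee_j)\le\tau_a$. Let $P_a$ be the coordinate projector onto the $n_a$ samples of level $a$, and put $y_a=\sqrt{n_a\tau_a}$. The first level contributes at most $\nu$ to $\|y\|_2^2$, and the other levels contribute at most $\theta^2\nu$ in total. Hence
$$R:=\sum_{a\le b}(b-a+1)\sqrt{n_an_b}\,\tau_a=y^\top Hy\le4(1+\theta^2)\nu\le5\theta^2\nu .$$
Apply Lemma 8, so that $X-XS=ET$. In case (a), $\|EP_a\|_F\le\sqrt{n_a}\,\tau_a$, and
$$\|ET\|_{2,1}\le\sum_{a\le b}\sqrt{n_b}\,\|EP_a\|_F\|T_{ab}\|_2\le2R\le10\theta^2\nu .$$
In case (b), the triangle inequality for $\phi$ gives
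$$\|ET\|_\ell\le\nu+\sum_{a\le b}\tau_a\|(T-I)_{ab}\|_1\le\nu+\sum_{a\le b}\tau_a\sqrt{n_an_b}\,\|(T-I)_{ab}\|_F\le\nu+4\sqrt m\,R,$$
and $R\le20\nu$.

For (c), write $\sigma_1=\|X\|_2$. For $a<k$, let $P_a$ project onto the right singular vectors of $X$ with singular values in $(\theta^{-a}\sigma_1,\theta^{1-a}\sigma_1]$. Let $P_k$ project onto $\ker X$. Apply Lemma 8 to $Z^\top$. Since $S$ is symmetric, $I-S=T^\top(I-Z)$.

For $z\in\mathbb R^n$, put $y_a(z)=\theta^{-a}\sigma_1\|P_az\|_2$ for $a<k$. Then $\|y(z)\|_2\le\|Xz\|_2\le\theta\|y(z)\|_2$. By (2),
$$y_b(T^\top z)\le2\sum_{a\le b}H_{ab}\,y_a(z)\qquad(b<k).$$
Thus $\|XT^\top z\|_2\le8\theta\|Xz\|_2$. Now take $z=(I-Z)e_j$. ∎

*Proof (of the upper bounds in Theorems 5 and 6).* Let $Z$ minimize $f$, so that $p=m+\nu$.

For Theorem 5, take $\theta=2+(\log t)^{1/3}$. Use Theorem 9(a) if $t=n$, and Theorem 9(c) otherwise. In both cases $\Gamma=O(k+\theta^2)=O(\log t/\log\log t)$. Theorem 3 gives $\Gamma=O(r)$.

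For Theorem 6, if $m\ge r^{2/3}$ then $f(X^\dagger X)=r\le r^{1/3}p$. Otherwise $\sqrt m<r^{1/3}$, and Theorem 9(b) gives the stated bound. It is $O(n^{1/3})$ because $r\le n$. ∎

## III. Complexity of the Rounding

The rounding solves no semidefinite program. The identity $I-Z_0=LW^{-1}$ is a block LU factorization [11], so a single elimination yields both $L$ and $W$. The remaining work consists of a bounded number of products and decompositions of full size, together with operations on the diagonal blocks. Counting a dense SVD at its usual cubic cost, the total is $O(n^3+dn^2)$ operations.

## IV. Worst-Case Data Sets

We now prove the three lower bounds. Each construction supplies a cheap representation $Z$ and a certificate $Y$ for Lemma 2.

### A. Setup

The first two constructions give the samples different weights by repeating them.

**Lemma 10.** *Let $\theta\ge2$ be an integer. Suppose $\bar X,\bar Y\in\mathbb R^{d\times k}$ and $\bar Z\in\mathbb R^{k\times k}$ satisfy*
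$$\|\bar Ye_j\|_1\le\theta^{j-1},\qquad\|\bar X(I-\bar Z)e_j\|_1\le\delta\,\theta^{1-j}\qquad(1\le j\le k).$$
*Then there is $V\in\mathbb R^{n\times k}$, with orthonormal columns and $n\le\theta^{2k}$, such that the following holds for both $\|\cdot\|_{2,1}$ and $\|\cdot\|_1$. The data $X=\bar XV^\top$ have $p\le\|\bar Z\|_*+k\delta$, and $Y=\bar YV^\top$ is admissible.*

*Proof.* Give the columns of $V$ disjoint supports, with column $j$ having $\theta^{2(j-1)}$ entries equal to $\theta^{1-j}$. Every column of $Y$ then has $\ell_1$ norm at most $1$, so $Y$ is admissible for both norms. The representation $V\bar ZV^\top$ has residual $\bar X(I-\bar Z)V^\top$, and each of the $k$ groups of columns contributes at most $\delta$ to either norm. ∎

The matrices $X$ and $\bar X$ have the same nonzero singular values. Since $X^\top Y=V\bar X^\top\bar YV^\top$, the conditions of Lemma 2 can be checked on $\bar X^\top\bar Y$.

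### B. Sharpness of the Constant $c_r$

*Proof (of the lower bound in Theorem 3).* Let $k=r+1$, and let $N\in\mathbb R^{k\times k}$ have entries $-2$ above the diagonal and $0$ elsewhere. Then $\operatorname{sym}N=I-\mathbf 1\mathbf 1^\top\preceq I$. The $r\times r$ upper triangular matrix of ones has operator norm $c_r/2$ [8, Theorem 4.3], so $\|N\|_2=c_r$. Choose unit vectors $u,v$ with $N^\top u=c_rv$.

Let $\bar E\in\mathbb R^{r\times k}$ have entries $\bar E_{ii}=4\theta^{-i}$ and zeros elsewhere. For $0<\varepsilon<1$, put
$$\bar X=\bar E(I+\varepsilon uv^\top),\qquad\bar Z=I-(I+\varepsilon uv^\top)^{-1},\qquad\bar Y_{ij}=\frac{\theta^iN_{ij}}{4(1+\varepsilon c_r)}\quad(i\le r).$$
Then $\bar X$ has rank $r$, $\bar X(I-\bar Z)=\bar E$ and $\|\bar Z\|_*\le\varepsilon/(1-\varepsilon)$. Also $\|\bar Ye_j\|_1\le\frac12\sum_{i<j}\theta^i\le\theta^{j-1}$. So Lemma 10 applies with $\delta=4/\theta$.

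The last row of $N$ is zero, and therefore
$$\bar X^\top\bar Y=\frac{N+\varepsilon c_rvv^\top}{1+\varepsilon c_r}.$$
The symmetric part of this matrix is at most $I$. By Lemma 2(i),
$$\Gamma\ge\frac{\varepsilon c_r/(1+\varepsilon c_r)}{\varepsilon/(1-\varepsilon)+4k/\theta}.$$
Let $\theta\to\infty$ and then $\varepsilon\to0$. ∎

### C. Corrupted Samples on a Line

*Proof (of the lower bound in Theorem 5).* Let $k\ge2$ and $\theta=16k^2$. In $\mathbb R^k$, put
$$v=(1/k,\dots,1/k,1)^\top,\qquad w=(k,\dots,k,1)^\top .$$
Define $M_{ij}=v_iw_j$ for $i\ge j$, and $M_{ij}=-M_{ji}$ for $i<j$. Then $\operatorname{sym}M=I$. The matrix $N=M-vw^\top$ is strictly upper triangular, with $|N_{ij}|\le2k$. Put
$$\bar E=\operatorname{Diag}\big(8k\theta^{-1},\dots,8k\theta^{1-k},0\big),\qquad\bar X=2k\,e_kv^\top+\bar E,\qquad\bar Z=e_kv^\top .$$
Then $\bar X(I-\bar Z)=\bar E$.

For $i<k$, let row $i$ of $\bar Y$ be $\theta^i/(8k)$ times row $i$ of $N$. Let the last row of $\bar Y$ be $w^\top/(2k)$. Then
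$$\bar X^\top\bar Y=vw^\top+N=M,\qquad\|\bar Ye_j\|_1\le\tfrac14\sum_{i<j}\theta^i+\tfrac12\le\theta^{j-1}.$$
Lemma 10 applies with $\delta=1/(2k)$ and gives $p\le\|v\|_2+\frac12\le2$. Lemma 2(ii) gives $p_{\rm sym}\ge k$. Hence $\Gamma_{\rm sym}\ge k/2$.

It remains to bound the size of the example. We have
$$\bar X=\operatorname{Diag}\big(8k\theta^{-1},\dots,8k\theta^{1-k},2k\big)\,\big(I+e_k(v-e_k)^\top\big).$$
The first factor has condition number $\theta^{k-1}/4$. The second has condition number at most $3$, because $\|v-e_k\|_2\le1/2$. So the data have rank $k$, and their sample size and condition number are at most $\theta^{2k}=(4k)^{4k}$.

Choose the largest $k\le r$ with $(4k)^{4k}\le t$. It has order $\min\{r,\log t/\log\log t\}$. If no $k\ge2$ qualifies, that minimum is bounded and $\Gamma_{\rm sym}\ge1$ suffices. ∎

**Remark 11.** In this example the clean samples lie on one line, and a rank-one representation removes all the corruption at cost at most $2$. Yet $p_{\rm sym}=p_{\rm psd}=k$. Thus $X^\dagger X$, which removes no noise at all, is optimal for robust LRR-PSD.

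### D. One Corrupted Entry per Sample

*Proof (of the lower bound in Theorem 6).* Let $s\ge2$ be a power of two. We recall the construction of [10]. On each nonvertical line of the plane $\mathbb F_s^2$, place each of the $s$ normalized rows of an $s\times s$ Hadamard matrix. This gives $s^3$ unit vectors in $\mathbb R^{s^2}$. The vectors belonging to one slope form an orthonormal basis. Vectors belonging to different slopes have inner product $\pm1/s$, since their lines meet in one point.

The Gram matrix of these $s$ bases is $s\Pi$, where $\Pi$ is an orthogonal projector of size $s^3$ and rank $s^2$. Hence $sI-s^2\Pi$ has entries in $\{0,\pm1\}$.

For $0<\eta\le1$, let
$$B=\begin{pmatrix}\eta&0\\1&1\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\text{so that}\qquad B^\top J=\begin{pmatrix}1&-\eta\\1&0\end{pmatrix}.$$
Define square matrices of size $2s^3$ by
$$Z=\Pi\otimes(I_2-B),\qquad X=\tfrac1s(I-Z)^{-1},\qquad Y=\tfrac12(sI-s^2\Pi)\otimes B^\top J .$$
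Then $X-XZ=I/s$ and $\|Z\|_*\le\sqrt2\,s^2$, so $p\le(2+\sqrt2)s^2$.

The matrix $Y$ is admissible for $\|\cdot\|_1$. Since $sX=(I-\Pi)\otimes I_2+\Pi\otimes B^{-1}$,
$$X^\top Y=\tfrac12(I-\Pi)\otimes B^\top J+\tfrac{1-s}2\,\Pi\otimes J .$$
The second term is skew-symmetric, and the first has operator norm at most $\sqrt3/2$. Lemma 2(ii) gives $p_{\rm sym}\ge(s^3-s^2)/2$. Therefore
$$\Gamma_{\rm sym}\ge(s-1)/7 .$$
For $\eta=1$, the condition number of $X$ is $(3+\sqrt5)/2<3$. Given $n\ge16$, take the largest $s$ with $2s^3\le n$. For smaller $n$, the bound $\Gamma_{\rm sym}\ge1$ suffices. ∎

**Remark 12.** Here $X=XZ+I/s$ is a matrix of rank $s^2$ with one corrupted entry per sample. As $\eta\to0$, the nonzero singular values of $XZ$ tend to infinity while the corruption stays fixed. So the gap persists at arbitrarily high signal-to-noise ratio.

## V. Summary and Outlook

We have determined how far apart the optimal values of robust LRR and robust LRR-PSD can be: exactly in terms of the rank, and up to absolute constants in terms of the sample size. For $n$ samples the price is sublogarithmic under $\ell_{2,1}$ noise and can be polynomial under $\ell_1$ noise. In both cases symmetry alone accounts for the worst-case order.

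These are worst-case statements about objective values, and they do not compare segmentation accuracy. The typical value of $\Gamma$ for random unions of subspaces remains to be found. For $\ell_1$ noise with $r$ and $n$ prescribed together, our upper and lower bounds can still differ by a factor of order $\log\log n$.

## Appendix: Proof of Lemma 4

Put $\tau=\operatorname{tr}A$, so that $0\le\tau\le r$. Let $\psi_r=\pi r/(2r+1)$, and for $0\le\psi<\pi/2$ define
$$h(\psi)=\sec\psi+r-r\tan\psi\tan\frac\psi{2r}=r+1+\tan\psi\Big(\tan\frac\psi2-r\tan\frac\psi{2r}\Big).$$
The last bracket vanishes at $0$ and has nonnegative derivative, so $h$ is nondecreasing. Since $\psi_r+\psi_r/(2r)=\pi/2$, we have $h(\psi_r)=\sec\psi_r=c_r$. In particular $r+1=h(0)\le c_r$, which settles the case $\|A\|_2\le1$.

Now let $\|A\|_2=s=\sec\psi$ with $0<\psi<\pi/2$. Put $t=\tan\psi$ and $\omega=e^{\mathrm i\psi}$, so that $s\omega=1+\mathrm it$.

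**(Reduction to size $r+1$.)** If $n=r$, append a zero row and column. Rotate the coordinates after the $r$-th so that a leading right singular vector of $A$ is supported on the first $k=r+1$ coordinates. The leading $k\times k$ submatrix has the same norm and trace as $A$, and it satisfies the same hypotheses. So we may assume that $A$ is $k\times k$ with $A_{kk}=0$.

**(A sequence of rotations.)** Write $I-\operatorname{sym}A$ as the Gram matrix of real vectors $g_1,\dots,g_k$. Then $A_{jj}=1-\|g_j\|_2^2$, and $A_{ij}=-2g_i^\top g_j$ for $i<j$. In particular
$$\|g_k\|_2=1,\qquad\sum_{j\le r}\|g_j\|_2^2=r-\tau .$$
Choose nonzero real vectors $u,v$ with $Av=su$ and $A^\top u=sv$. For $0\le j\le k$, put $a_j=\sum_{i\le j}u_ig_i$ and $b_j=\sum_{i>j}v_ig_i$. The singular vector equations become
$$g_j^\top(a_{j-1}+a_j)=u_j-sv_j,\qquad g_j^\top(b_{j-1}+b_j)=v_j-su_j .$$
With $z_j=a_j+\omega b_j$ and $\xi_j=u_j-\omega v_j$, we obtain
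$$z_j-z_{j-1}=\xi_jg_j,\qquad g_j^\top(z_{j-1}+z_j)=-\mathrm it\,\xi_j. \tag{6}$$
Hence $z_j$ arises from $z_{j-1}$ by leaving the component orthogonal to $g_j$ unchanged and multiplying the component along $g_j$ by
$$\frac{t+\mathrm i\|g_j\|_2^2}{t-\mathrm i\|g_j\|_2^2}=e^{2\mathrm i\alpha_j},\qquad\alpha_j=\arctan\frac{\|g_j\|_2^2}{t}.$$
All the $z_j$ therefore have the same length. This length is nonzero, since otherwise (6) would give $u=\omega v$ with $\omega$ not real. Rescale $u$ and $v$ so that the length is $1$.

**(The total angle.)** We have $\operatorname{Re}(e^{-\mathrm i\alpha_j}z_{j-1}^*z_j)=\cos\alpha_j$. So $z_{j-1}$ and $e^{-\mathrm i\alpha_j}z_j$ are at distance $\alpha_j$ on the unit sphere of the underlying real space. Put $\alpha=\sum_j\alpha_j$. By the triangle inequality, $z_0=\omega b_0$ and $e^{-\mathrm i\alpha}z_k=e^{-\mathrm i\alpha}a_k$ are at distance at most $\alpha$.

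Suppose $\alpha<(\pi-\psi)/2$. Since $b_0$ and $a_k$ are real unit vectors,
$$\cos\alpha\le\cos(\alpha+\psi)\,b_0^\top a_k\le|\cos(\alpha+\psi)| .$$
This is impossible, because $\alpha<\alpha+\psi<\pi-\alpha$. Thus $\alpha\ge(\pi-\psi)/2$.

Now $\alpha_k=\pi/2-\psi$, so concavity of $\arctan$ on $[0,\infty)$ yields
$$\frac\psi2\le\sum_{j\le r}\alpha_j\le r\arctan\frac{r-\tau}{rt}.$$
Equivalently, $\tau\le r-r\tan\psi\tan\frac\psi{2r}$. Since $\tau\ge0$, this forces $\psi\le\psi_r$. We conclude that
$$\|A\|_2+\tau\le h(\psi)\le h(\psi_r)=c_r .\qquad∎$$
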